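\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem*{theo*}{Theorem}
\DeclareMathOperator\Agg{Agg}
\DeclareMathOperator\Com{Com}
\newcommand{\cG}{\mathcal{G}}

\title{A Counting Proof That the D-L Hierarchy Contains\\ Arbitrarily Powerful Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can be ranked by the region of the graph that a node sees in one layer. Li, Dong, Zhou and Rush introduced such a hierarchy and showed that it contains arbitrarily powerful networks: some GNN aggregating over induced $k$-hop neighbourhoods discriminates all graphs with at most $k+1$ nodes. Their proof is an induction with three cases, and it relies on a graph reconstruction theorem and on the injectivity of power sums. Here, we replace it with one count. We define a single layer whose outputs add up to the vector of multiplicities of the connected components. The count needs no induction, no cases and no external result. A short further argument shows that the same layer discriminates all graphs with at most $2k+1$ nodes, a range that is optimal up to a factor of about two.
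\end{abstract}

\section{Introduction}

A model that learns from molecules or social networks must be able to tell different graphs apart. Standard GNNs, in which a node sees only the features of its neighbours, cannot always do so \citep{xu,morris}. A natural remedy is to enlarge the region that a node sees. \citet{li} arranged these regions in a chain $D_1\subseteq L_1\subseteq D_2\subseteq L_2\subseteq\cdots$. Their main result on the power of this hierarchy (their Theorem 4) says that some GNN at level $L_k$ discriminates all graphs with at most $k+1$ nodes.

In this note, we prove that theorem by counting. In a graph this small, every node sees its whole connected component. Let each node cast a vote for the isomorphism type of what it sees, with weight one over the number of nodes it sees. Each component then casts exactly one vote in total, for its own type. The tally lists the components, and so it determines the graph. The full proof, including the check that the network lies at level $L_k$ and no lower, takes two paragraphs (Appendix~\ref{app:main}).

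We also give short proofs of the other two theorems established by \citet{li}: that the hierarchy has no gaps, and that level $L_1$ exceeds the Weisfeiler-Lehman (1-WL) test. Finally, we extend the range of the main theorem from $k+1$ to $2k+1$ nodes. The main proof uses none of these three results.

\section{Related Work}

\citet{xu} and \citet{morris} showed that standard GNNs are at most as powerful as the 1-WL test \citep{wl}. Many architectures exceed this bound by using richer neighbourhoods (see \citet{niko}, \citet{liu} and \citet{soeteman} for examples). The model nearest to our layer is the $N_k$ model of \citet{papp}, which gives each node the isomorphism type of its induced $k$-hop neighbourhood. One-hot encodings of isomorphism types are used by \citet{morris}. Comparing two short cycles with one long cycle, as we do to separate levels, is a standard device in this literature.

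The proof of \citet{li} is an induction on $k$ that builds a different network for each of three cases. Two connected graphs are separated by a lexicographically least adjacency matrix. Two disconnected graphs are separated by running the previous network on all vertex-deleted subgraphs, pooling with power sums \citep{wagstaff}, and invoking the reconstruction theorem for disconnected graphs \citep{harary}. For the mixed case they observe that $L_k(v)$ is the component of $v$, and use its size. We take this observation from them, and show that it settles every case at once.

Recovering a graph from its balls is studied in combinatorics as shotgun assembly \citep{mossel}, where graphs whose components fit inside balls are a known easy case. The shortest earlier argument we know that yields the theorem is in \citet[proof of Lemma 3.3]{johnston}, although it is not phrased for GNNs. It selects a largest ball, recognises it as a component, works out the balls of all nodes of that component, deletes them from the collection, and repeats. It applies whenever all components have at most $2k$ nodes. Our proof needs no extremal choice, deletion or iteration, since the sum of the outputs is already the answer. The principle that a component is reported once by each of its nodes is elementary, and it also appears in their proof of Theorem 1.2(iii). We claim no novelty for that principle. Our contribution is to reduce the theorem of \citet{li} to it.

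\section{Background}

Graphs $G=(V,E)$ are finite, simple and undirected. We write $|G|$ for the number of nodes, $d(u,v)$ for distance, $C_n$ for the cycle on $n$ nodes, and $2C_n$ for two disjoint copies of it. \citet{li} attach a loop to every node. This affects neither distances nor isomorphism, and our proofs apply equally with the loops present.

We use their definition of a GNN. Each node $v$ has an aggregation region $G_v$, which is a connected subgraph containing $v$. Starting from input features $h^{(0)}_v$, layer $l$ computes
\[
a_v^{(l)}=\Agg\big|_{G_v}\big(H^{(l-1)}\big),\qquad h_v^{(l)}=\Com\big(h_v^{(l-1)},a_v^{(l)}\big),
\]
where $H^{(l-1)}$ collects the vectors $h_u^{(l-1)}$. The function $\Agg$ may depend in any way on the subgraph $G_v$, its root $v$ and the features on it, provided that it is invariant under relabelling the nodes. The function $\Com$ is arbitrary. The output $f(G)$ of a network $f$ is the multiset of its final node vectors.

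As in the original proof, we compare graphs by their structure, so all nodes receive the same input feature. Graphs with node features are treated at the end of Appendix~\ref{app:main}.

\section{The D-L Hierarchy and a Counting Network}

The regions of \citet{li} are defined by closed walks.

\begin{defi}
For $k\in\mathbb{Z}^+$, the subgraph $D_k(v)$ is the union of the closed walks from $v$ of length at most $2k$, and $L_k(v)$ is the union of those of length at most $2k+1$.
\end{defi}

A shortest closed walk from $v$ through an edge $\{u,w\}$ has length $d(v,u)+1+d(v,w)$, and these two distances differ by at most one. Hence $L_k(v)$ is the subgraph induced by the nodes within distance $k$ of $v$. Deleting its edges with both ends at distance $k$ gives $D_k(v)$.

Call a region $G_v$ \emph{distance-defined} if whether it contains an edge $\{u,w\}$ of $G$ depends only on the unordered pair of distances $d(v,u)$, $d(v,w)$. This is the form in which \citet{li} use their assumption that $G_v$ is a function of distance. Among such regions the chain has no gaps:

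\begin{theo}[\citealp{li}, Theorem 1]\label{theo:complete}
A distance-defined region lying between two consecutive terms of the chain $D_1(v)\subseteq L_1(v)\subseteq D_2(v)\subseteq\cdots$ equals one of those two terms.
\end{theo}

The chain of regions gives a hierarchy of networks.

\begin{defi}\label{defi:class}
The class $\cG(L_k)$ consists of the GNNs with region $G_v=L_k(v)$ that cannot be realised with an earlier region of the chain. The class $\cG(D_k)$ is defined likewise.
\end{defi}

Because lower levels are excluded, membership in a class is something that has to be proved.

\subsection{Constructing the Network}

Fix $k\in\mathbb{Z}^+$. Let $B_1,\dots,B_t$ list the connected graphs with at most $2k+1$ nodes, one from each isomorphism class, and let $e_1,\dots,e_t$ be the standard basis of $\mathbb{R}^t$.

\begin{defi}\label{defi:net}
The network $F_k$ has one layer, with region $L_k(v)$, with $\Com(h,a)=a$, and with
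\[
h_v=a_v=\begin{cases} e_i/|B_i| & \text{if } L_k(v)\cong B_i,\\ 0 & \text{if } |L_k(v)|>2k+1.\end{cases}
\]
\end{defi}

This rule depends only on the isomorphism type of the region, so it is a valid aggregation function. For the count alone, a list of the graphs with at most $k+1$ nodes would do. The longer list also keeps $F_k$ out of the lower classes.

\section{Theoretical Properties}

We first say what is required of a network.

\begin{defi}
A network $f$ \emph{separates} $G_1$ and $G_2$ if $f(G_1)\neq f(G_2)$. It \emph{discriminates} a set of graphs if, for all $G_1,G_2$ in the set, $f(G_1)=f(G_2)$ holds exactly when $G_1\cong G_2$.
\end{defi}

The main theorem is the following.

\begin{theo}[\citealp{li}, Theorem 4]\label{theo:main}
For every $k\in\mathbb{Z}^+$, some GNN in $\cG(L_k)$ discriminates all graphs with at most $k+1$ nodes.
\end{theo}

The network is $F_k$. If $m_i(G)$ denotes the number of components of $G$ isomorphic to $B_i$, then for $|G|\le k+1$ we show that
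\begin{equation}\label{eq:count}
\sum_{v\in V}h_v=\big(m_1(G),\dots,m_t(G)\big).
\end{equation}
Thus one layer suffices, even when its output is pooled by plain summation. Like the original construction, $F_k$ tests isomorphism inside a region, so the result concerns expressive power and not efficiency. Table~\ref{tab:proofs} compares the arguments.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Argument} & \textbf{Structure} & \textbf{Theorems Invoked}\\\hline\hline
\citet{li} & Induction on $k$, three networks & Reconstruction, power sums\\\hline
\citet{johnston} & Largest ball, deletion, iteration & None\\\hline
This note & The single sum (\ref{eq:count}) & None\\\hline
\end{tabular}
\caption{Three ways to identify a graph with at most $k+1$ nodes.}
\label{tab:proofs}
\end{table}

The pair of graphs that places $F_1$ in $\cG(L_1)$ also gives the comparison with the 1-WL test, which is recalled in Appendix~\ref{app:wl}.

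\begin{theo}[\citealp{li}, Theorem 3]\label{theo:wl}
Every pair of graphs separated by the 1-WL test is separated by a GNN in $\cG(L_1)$, and the converse is false.
\end{theo}

Lastly, $F_k$ does more than Theorem~\ref{theo:main} asks, and no network of its class has a much larger range.

\begin{theo}\label{theo:range}
The network $F_k$ discriminates all graphs with at most $2k+1$ nodes. No GNN in $\cG(L_k)$, of any depth, discriminates all graphs with $4k+4$ nodes.
\end{theo}

The proofs are in Appendices~\ref{app:complete} to~\ref{app:range}.

\section{Conclusion}

The D-L hierarchy contains arbitrarily powerful GNNs because the nodes of a small graph can count its components in one layer. Graph reconstruction plays no part in this. The largest $n$ for which a network in $\cG(L_k)$ discriminates all graphs with at most $n$ nodes lies between $2k+1$ and $4k+3$. We have not determined its exact value.

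\begin{thebibliography}{99}

\bibitem[Harary(1974)]{harary}
F.~Harary. A survey of the reconstruction conjecture. In \emph{Graphs and Combinatorics}, Lecture Notes in Mathematics 406. Springer, 1974.

\bibitem[Johnston et~al.(2025)]{johnston}
T.~Johnston, G.~Kronenberg, A.~Roberts and A.~Scott. Shotgun assembly of random graphs. \emph{Probability Theory and Related Fields}, 2025. Numbering follows arXiv:2211.14218 (June 2023).

\bibitem[Li et~al.(2019)]{li}
M.~L. Li, M.~Dong, J.~Zhou and A.~M. Rush. A hierarchy of graph neural networks based on learnable local features. arXiv:1911.05256, 2019.

\bibitem[Liu et~al.(2022)]{liu}
M.~Liu, H.~Yu and S.~Ji. Empowering GNNs via edge-aware Weisfeiler-Leman algorithm. arXiv:2206.02059, 2022.

\bibitem[Morris et~al.(2019)]{morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

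\bibitem[Mossel and Ross(2019)]{mossel}
E.~Mossel and N.~Ross. Shotgun assembly of labeled graphs. \emph{IEEE Transactions on Network Science and Engineering}, 2019. arXiv:1504.07682.

\bibitem[Nikolentzos et~al.(2019)]{niko}
G.~Nikolentzos, G.~Dasoulas and M.~Vazirgiannis. $k$-hop graph neural networks. arXiv:1907.06051, 2019.

\bibitem[Papp and Wattenhofer(2022)]{papp}
P.~A. Papp and R.~Wattenhofer. A theoretical comparison of graph neural network extensions. In \emph{ICML}, 2022. arXiv:2201.12884.

\bibitem[Soeteman and ten Cate(2025)]{soeteman}
A.~Soeteman and B.~ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. In \emph{NeurIPS}, 2025. arXiv:2506.13911.

\bibitem[Wagstaff et~al.(2019)]{wagstaff}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, I.~Posner and M.~Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.

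\bibitem[Weisfeiler and Lehman(1968)]{wl}
B.~Weisfeiler and A.~A. Lehman. A reduction of a graph to a canonical form and an algebra arising during this reduction. \emph{Nauchno-Technicheskaya Informatsia}, 2(9), 1968.

\bibitem[Xu et~al.(2019)]{xu}
K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}

\section{Appendixes}

\subsection{The Weisfeiler-Lehman Test}\label{app:wl}

The 1-WL test starts with the same integer label on every node. In each round, a node's new label is an integer that encodes, by a fixed injective code, its old label together with the multiset of its neighbours' old labels. The test separates two graphs if their multisets of labels differ after some round.

\subsection{Proof of Theorem \ref{theo:complete}}\label{app:complete}

\begin{theo*}
A distance-defined region lying between two consecutive terms of the chain $D_1(v)\subseteq L_1(v)\subseteq D_2(v)\subseteq\cdots$ equals one of those two terms.
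\end{theo*}

\begin{proof}
The edges added in passing from $D_k(v)$ to $L_k(v)$ all have their ends at distances $k,k$ from $v$. Those added in passing from $L_k(v)$ to $D_{k+1}(v)$ all have their ends at distances $k,k+1$. In either step, a distance-defined region therefore contains all of the new edges or none of them. This proves the claim, since a connected subgraph containing $v$ is determined by its edges.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main} (Main Theorem)}\label{app:main}

\begin{theo*}
For every $k\in\mathbb{Z}^+$, some GNN in $\cG(L_k)$ discriminates all graphs with at most $k+1$ nodes.
\end{theo*}

\begin{proof}
Take the network $F_k$ of Definition~\ref{defi:net}. By construction, isomorphic graphs have equal outputs. Now let $|G|\le k+1$. Every path in $G$ has at most $k$ edges, so $L_k(v)$ is the component of $v$. A component isomorphic to $B_i$ thus has $|B_i|$ nodes that each output $e_i/|B_i|$, for a total of $e_i$. Adding over the components gives
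\[
\sum_{v\in V}h_v=\sum_{i=1}^t m_i(G)\,e_i .
\]
So the output determines how many components of each type $G$ has, and hence determines $G$ up to isomorphism.

It remains to check that $F_k$ cannot be realised with an earlier region. Consider $2C_{2k+1}$ and $C_{4k+2}$, which have equally many nodes. At every node $v$ of either graph, $D_k(v)$ is a path on $2k+1$ nodes centred at $v$, and each region before $D_k(v)$ is a centred subpath of a fixed length. A layer using one of these regions therefore maps a feature shared by all nodes of both graphs to another shared feature. So no network built from such layers separates the two graphs. But $F_k$ does, because $L_k(v)$ is always a cycle on $2k+1$ nodes in the first graph and always a path on $2k+1$ nodes in the second. Hence $F_k\in\cG(L_k)$.
\end{proof}

\paragraph{Node features and width.}
The same count applies when nodes carry features in $\mathbb{R}^p$ and isomorphisms must preserve them. There are continuum many isomorphism classes of finite connected graphs with such features, so we can name the classes by distinct real numbers. Let $v$ output the name of $L_k(v)$. If $|G|\le k+1$, the name of $B$ is output exactly $|B|$ times for each component isomorphic to $B$, and by no other node. The multiset of outputs therefore determines $G$ with its features. The cycles above, with constant features, again place the network in $\cG(L_k)$. In particular, one real output per node is enough.

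\subsection{Proof of Theorem \ref{theo:wl}}\label{app:wlproof}

\begin{theo*}
Every pair of graphs separated by the 1-WL test is separated by a GNN in $\cG(L_1)$, and the converse is false.
\end{theo*}

\begin{proof}
A round of the test is a relabelling-invariant function of the labels on $L_1(v)$, rooted at $v$, so it is a GNN layer. For $T\ge1$, take the $T$-layer network that runs $T$ rounds of the test in one coordinate, and that computes and then retains the output of $F_1$ in the others. It separates every pair that the test separates in round $T$. It also separates $2C_3$ from $C_6$, so it lies in $\cG(L_1)$ by the second paragraph of the preceding proof. The test does not separate these two graphs: both are $2$-regular on six nodes, so all their nodes share one label in every round.
\end{proof}

\subsection{Proof of Theorem \ref{theo:range}}\label{app:range}

\begin{theo*}
The network $F_k$ discriminates all graphs with at most $2k+1$ nodes. No GNN in $\cG(L_k)$, of any depth, discriminates all graphs with $4k+4$ nodes.
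\end{theo*}

\begin{proof}
Let $|G|\le 2k+1$ and $s=\sum_v h_v$. We recover $G$ from $s$. Call a component \emph{small} if it has at most $k$ nodes, and \emph{large} otherwise. If $v$ lies in a small component, then $L_k(v)$ is that component. If $v$ lies in a large one, then $|L_k(v)|>k$, since $L_k(v)$ either is the whole component or has a node at each distance $0,\dots,k$ from $v$. The count of Appendix~\ref{app:main} therefore gives $s_i=m_i(G)$ whenever $|B_i|\le k$, which recovers the small components.

There is room for at most one large component $K$, and it exists exactly when $s_i\ne0$ for some $i$ with $|B_i|>k$. A longest path in a spanning tree of $K$ has at most $2k$ edges, so a middle node $c$ of that path is within distance $k$ of every node of $K$. Thus $L_k(c)=K$. Every region $L_k(v)$ with more than $k$ nodes is an induced subgraph of $K$. Hence, among the $B_i$ with $s_i\neq0$, there is a unique one with the most nodes, and it is isomorphic to $K$.

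For the second statement, consider $2C_{2k+2}$ and $C_{4k+4}$. At every node $v$ of either graph, $L_k(v)$ is a path on $2k+1$ nodes centred at $v$. As in Appendix~\ref{app:main}, all nodes of both graphs share one feature after every layer, so the two outputs are equal.
\end{proof}

\end{document}
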